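# The Model Size Required by Hidden Markov Languages: An Exact Scaling Law for Softmax Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model predicts the next word by applying a linear head and a softmax to a $p$-dimensional representation. In this paper, we determine how large $p$ must be when text comes from a Hidden Markov Model (HMM). Over all HMMs with $k$ states and arbitrary vocabulary, the smallest size that guarantees excess cross-entropy $\epsilon$ is
$$(1+o(1))\,\frac{k}{(k-1)!}\left(\frac{\log(1/\epsilon)}{2\pi}\right)^{2k-2}\qquad(\epsilon\to0).$$
A single frozen representation attains this size for all emission matrices at once. The lower bound holds for every architecture below the head, and sparse random emissions nearly attain it. As a consequence, head tuning with $n$ examples first reaches the rate $n^{-1+o(1)}$ at the size given by the same formula with $\epsilon=1/n$. For large $k$, we also show that a size quasi-polynomial in $k/\epsilon$ suffices in total variation.

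## 1 Introduction

Choosing the size of a Large Language Model (LLM) requires knowing what each additional dimension buys. Head tuning gives this question a clean form. A pre-trained network turns the context into a vector in $\mathbb R^p$, the network is frozen, and a linear head is fitted on top. The resulting error has two sources: the head is estimated from finite data, and even the best head of size $p$ may miss the true distribution.

Luo, Wang and Huang (2024) studied this question with a linear Gaussian HMM and squared loss, aiming to guide the choice of model size. They describe a double descent curve whose first descent is degenerate, so that bias and variance balance at size zero. Their risk is measured against the best linear predictor on the same representation, so it does not charge a model for being too small. To locate the optimal size, one must measure risk against the true next-word distribution and find how the approximation error falls with $p$.

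For an HMM with $k$ states, one might expect this error to vanish at $p=k$, since every next-word distribution is a mixture of $k$ fixed distributions. A softmax head, however, is linear in log-probabilities, and logarithms of mixtures can have arbitrarily high rank. Word probabilities also span many orders of magnitude, so the singularity of the logarithm at zero cannot be assumed away.

We solve this approximation problem for every fixed $k$, including the leading constant in the exponent. The worst-case excess cross-entropy of the best model of size $p$ is
$$\exp\Big(-(2\pi+o(1))\,\big((k-1)!\,p/k\big)^{1/(2k-2)}\Big).$$
For two states this is $\exp(-(1+o(1))\pi\sqrt{2p})$. We assume no mixing, no lower bound on probabilities and no bound on the vocabulary. We then derive the minimax risk exponent of head tuning as a function of model size, which places the optimal size at order $(\log n)^{2k-2}$. Finally, we give a non-asymptotic bound for HMMs with many states.

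### Related Work

**Language models and HMMs.** Wei et al. (2021) and Saunshi et al. (2021) analyze downstream heads on features built from a model's output probabilities. Sharan et al. (2018) bound the context length needed to predict an HMM, and Han et al. (2024) study the sample size needed. Shai et al. (2024) find HMM belief states inside trained transformers. These works do not determine the dimension that a softmax head needs.

**Softmax bottleneck.** Yang et al. (2018) observed that the model size limits the rank of the log-probability matrix. Rauh (2011) studies the smallest exponential families that approximate all distributions on a finite set. Zucchet et al. (2026) relate the embedding dimension to the support size of uniform targets. Golowich et al. (2025) measure the error of low-rank logit approximations in trained models, and Enoch and Dohmatob (2026) derive squared-loss scaling laws for a random-features bigram model. To our knowledge, neither the exponent $2k-2$ nor the constant above was previously known.

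**Kernel approximation.** Root-exponential rates go back to Newman (1964). For $k=2$, an upper bound of order $\log^2(1/\epsilon)$ is what estimates for Cauchy-type matrices suggest (Beckermann and Townsend, 2017). Counting degrees of freedom by a phase-space volume is classical for integral operators (Widom, 1964). We also borrow the near and far field splitting of Greengard and Rokhlin (1987), and the inversion of a convolution by an entire function from Hirschman and Widder (1955). Our problem involves a multivariate kernel, a non-quadratic loss and a worst case over all weights, so we prove the required estimates directly.

## 2 Formulations and Notation

**Data distribution.** An HMM $\mathcal M$ has $k\ge2$ hidden states, an initial law, a transition matrix $A$, and a row-stochastic emission matrix $W\in\mathbb R^{k\times V}$ with no zero column. It generates tokens $z_1,\dots,z_T$, where the context length $T\ge2$ is fixed. The *belief* $b_m$ is the law of the $m$-th hidden state given $z_{<m}$. It is a row vector in the simplex $\Delta_k\subset\mathbb R^k$, and the law of $z_m$ given $z_{<m}$ is $b_mW$.

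**Model setting.** A model of size $p$ consists of an arbitrary map from contexts $z_{<m}$ to representations $x_m\in\mathbb R^{1\times p}$, together with a head $B\in\mathbb R^{p\times V}$. Its risk is the excess cross-entropy
$$\frac1T\sum_{m=1}^T\mathbb E\,\mathrm{KL}\big(b_mW\,\big\|\,\mathrm{softmax}(x_mB)\big).$$
The *bias* $\mathscr B(p;\mathcal M)$ is the infimum of this risk over models of size $p$. We define
$$\mathscr B_k(p)=\sup_{\mathcal M}\mathscr B(p;\mathcal M),\qquad p_k(\epsilon)=\min\{p:\mathscr B_k(p)\le\epsilon\},$$
where the supremum runs over all $k$-state HMMs with any finite vocabulary.

**Notation.** Logarithms are natural unless a base is shown. We put
$$d=k-1,\qquad \kappa_k=\frac{k}{d!\,(2\pi)^{2d}}.$$
A position $u\in\mathbb R^d$ is extended by $u_k=0$, and a frequency $\xi\in\mathbb R^d$ by $\xi_k=-\sum_{j\le d}\xi_j$. We define
$$K(u)=\log\sum_{i\le k}e^{u_i},\qquad \omega(u)=\max_{i\le k}u_i-\min_{i\le k}u_i,$$
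$$\omega^*(\xi)=\frac12\sum_{j\le k}|\xi_j|=\max\Big\{\sum_{j\le d}\xi_j^+,\ \sum_{j\le d}\xi_j^-\Big\}.$$
Both $\omega$ and $\omega^*$ are norms, and $|u|_\infty\le\omega(u)\le2|u|_\infty$. We write $\varphi$ for the standard Gaussian density on $\mathbb R^d$, and $\widehat f(\xi)=\int f(t)e^{-\mathrm i\xi\cdot t}dt$.

**Remark.** As in Luo et al. (2024), model size means the dimension of the representation. Since the representation map is unrestricted, our lower bounds apply to transformers of any depth and precision. Allowing an intercept in the head changes the required size by at most one.

## 3 Analysis

We first reduce the problem to the kernel $K$. We then treat three regimes in turn: high accuracy, large samples, and many states.

### 3.1 Foundational Preparation

Write a belief as $b_i\propto e^{-s_i}$ and the emission column of a token $v$ as $W_{iv}\propto e^{t_i}$. Then
$$\log(bW)_v=K(t-s)+\log b_k+\log W_{kv}.\tag{1}$$
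A small model is therefore a low-rank approximation of $K(t-s)$.

The following heuristic explains the answer. Tokens with $t\approx s$ have total probability at most about $e^{-\omega(t)}$. The component of $K$ at frequency $\xi$ has squared amplitude about $e^{-2\pi\omega^*(\xi)}$. To reach risk $e^{-L}$, a model should resolve those pairs $(t,\xi)$ for which the product exceeds $e^{-L}$, and each dimension resolves volume $(2\pi)^d$. The next lemma computes this count.

**Lemma 1.** *For $a,L>0$,*
$$(2\pi)^{-d}\,\mathrm{vol}\{(t,\xi)\in\mathbb R^{2d}:a\,\omega(t)+2\pi\omega^*(\xi)\le L\}=a^{-d}\kappa_kL^{2d}.$$

*Proof.* Split $\{\omega\le1\}$ according to the index $i\le k$ of the smallest coordinate. The unimodular map $t\mapsto(t_j-t_i)_{j\ne i}$ sends that piece to a unit cube, so the total volume is $k$. Splitting $\{\omega^*\le1\}$ into orthants gives volume $\sum_r\binom dr\frac1{r!(d-r)!}=\binom{2d}d/d!$. The unit ball of a sum of two norms on $\mathbb R^d\times\mathbb R^d$ has volume equal to the product of the two volumes divided by $\binom{2d}d$. Scaling finishes the proof. ∎

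### 3.2 High-Accuracy Asymptotics

Our main result shows that this count is exact.

**Theorem 1.** *For every $k\ge2$ and $T\ge2$,*
$$\lim_{\epsilon\to0}\frac{p_k(\epsilon)}{\log^{2k-2}(1/\epsilon)}=\frac{k}{(k-1)!\,(2\pi)^{2k-2}}.$$
*Equivalently, $\log(1/\mathscr B_k(p))\sim(p/\kappa_k)^{1/(2k-2)}$ as $p\to\infty$.*

We derive it from two stronger statements. In the first, the representation depends only on the belief, and each column of the head depends only on the corresponding column of $W$.

**Theorem 2.** *Let $\eta>0$ and let $L$ be large in terms of $k$ and $\eta$. There are $p\le(\kappa_k+\eta)L^{2d}$ and maps $\Phi:\Delta_k\to\mathbb R^p$ and $\Psi:[0,1]^k\setminus\{0\}\to\mathbb R^p$ with the following property. For any emission matrix $W$, let $B(W)$ have columns $\Psi(W_{\cdot v})$. Then for every $b\in\Delta_k$, the law $Q=\mathrm{softmax}(\Phi(b)B(W))$ satisfies*
$$\mathrm{KL}(bW\|Q)\le4k^2e^{-L},\qquad Q\ge bW/30\ \text{ entrywise}.$$

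The proof is in Appendix A. For the lower bound, let $\mathcal M_W$ denote the HMM with uniform initial law, $A=I$ and emission matrix $W$. Call $W$ *$(p,L)$-hard* if every model of size $p$ has expected KL error above $2Te^{-L}$ at the second token of $\mathcal M_W$. This implies $\mathscr B(p;\mathcal M_W)>e^{-L}$.

**Theorem 3.** *Let $\eta,\gamma>0$ and let $L$ be large in terms of $k,T,\eta,\gamma$.*

1. *Some $W$ with $V=O(L^{4d})$ tokens is $(p,L)$-hard for all $p\le(\kappa_k-\eta)L^{2d}$.*
2. *Let the rows of $W$ be independent $\mathrm{Dirichlet}(\gamma,\dots,\gamma)$ vectors. With probability tending to one as $V\to\infty$, $W$ is $(p,L)$-hard for all $p\le\big((1+2d\gamma)^{-d}\kappa_k-\eta\big)L^{2d}$.*

The proof is in Appendix B. Theorem 1 follows from Theorem 2 with $L=\log(4k^2/\epsilon)$ and Theorem 3(1) with $L=\log(1/\epsilon)$. Part (2) shows that random emissions already force the exponent $2k-2$, and that they approach the worst-case constant as $\gamma\to0$.

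**Remark.** Under the other common definition of an HMM, the next state may also depend on the emitted token. Theorem 2 applies unchanged, and the lower bound then holds at every position $m\ge2$ of a stationary source. Indeed, after each token $v$, redraw the state from the law proportional to $W_{\cdot v}$. The tokens form a stationary Markov chain whose consecutive pairs have the law of $(z_1,z_2)$ under $\mathcal M_W$. Given a model at position $m$, keep for each last token its best context. This yields a model for the second token of $\mathcal M_W$ with no larger error.

### 3.3 Large-Sample Asymptotics

We now include the cost of fitting the head. A *downstream task* consists of a finitely supported law $\mu$ on $\Delta_k$ and an unknown emission matrix $W$ with at most $V_n$ labels. An example has belief $b\sim\mu$ and label $y\sim bW$.

A representation $\Phi:\Delta_k\to\mathbb R^p$ is frozen before the task is chosen. The learner knows the label set, sees $n$ independent pairs $(\Phi(b),y)$, and returns a head $\widehat B$. The minimax risk is
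$$R_n(p)=\inf_{\Phi,\widehat B}\ \sup_{\mu,W}\ \mathbb E\,\mathrm{KL}\big(bW\,\|\,\mathrm{softmax}(\Phi(b)\widehat B)\big),$$
where $b$ is a fresh draw from $\mu$.

**Theorem 4.** *Fix $k\ge2$ and $r>0$, and suppose $(\log n)^{4k}\le V_n=n^{o(1)}$. If $p_n\sim\kappa_k(r\log n)^{2k-2}$, then*
$$R_n(p_n)=n^{-\min\{r,1\}+o(1)}.$$

The proof is in Appendix C. The risk exponent improves until the size reaches $\kappa_k(\log n)^{2k-2}$ and is constant afterwards. In this setting the first descent is not degenerate, and its endpoint is known to leading order.

### 3.4 Many Hidden States

Theorem 1 raises the question of whether the required size is exponential in $k$ at moderate accuracy. In total variation it is not.

**Theorem 5.** *There is an absolute constant $c_0$ such that the following holds for all $k,T\ge2$ and $\epsilon\in(0,1/2)$. Every $k$-state HMM has a model of size*
$$p\le\exp\big(c_0\log^4(k/\epsilon)\big)$$
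*whose next-word distributions have average total variation error at most $\epsilon$. After these distributions are mixed, at a fixed weight, with one fixed unigram distribution, the excess cross-entropy is also at most $\epsilon$.*

The proof is in Appendix D.

## 4 Conclusion

We determined the asymptotic size that a softmax head needs in order to predict every $k$-state HMM, and we used it to locate the optimal model size for head tuning.

The results have limits. Theorem 1 is a worst-case statement for fixed $k$ and $T$, and we have not quantified its $o(1)$ term or run simulations. For transitions that do not depend on the token, we have not determined the constant when $T\to\infty$ first. We do not know whether the cross-entropy bound of Theorem 5 holds without unigram mixing. The cost of computing or pre-training the optimal representation also remains to be studied.

# Appendix

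In Appendices A and B, $L$ is sufficiently large. Implied constants may depend on the fixed parameters $k,T,\eta,\delta,a,\gamma$, but not on $L$, $V$ or the belief.

## A Proof of Theorem 2

The main step is a weighted approximation of the kernel.

**Lemma 2.** *Let $\eta>0$ and $D=\{t:\omega(t)\le L\}$. There is a linear space $\mathcal U$ of real functions on $D$, of dimension at most $(\kappa_k+\eta)L^{2d}$, such that for every $s\in\mathbb R^d$ some $f_s\in\mathcal U$ satisfies*
$$|f_s(t)-K(t-s)|^2\le e^{-L}\max\{1,\ e^{\omega(t)-\omega(t-s)}\}\qquad(t\in D).\tag{2}$$

Fix $\delta\in(0,1/4)$ and put $H=\delta L$. Tile $\mathbb R^d$ by half-open cubes of side $H$. Only $O(1)$ of them meet $D$. We build a space on each such cube $C$ and take the direct sum.

Let $t_C$ be the center of $C$, so that $\omega(t-t_C)\le H$ on $C$. Call $s$ *far* from $C$ if $\omega(t_C-s)>2dH$, and *near* otherwise.

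### A.1 Proof of Lemma 2: Far term

If $s$ is far, two consecutive values among the $k$ sorted coordinates of $t_C-s$ differ by more than $2H$. Hence there is a nonempty $S\subsetneq\{1,\dots,k\}$ with
$$(t_i-s_i)-(t_j-s_j)\ge H\qquad(t\in C,\ i\in S,\ j\notin S).$$

Let $i_0=\min S$ and $r_i=e^{t_i-t_{i_0}}$. Partition $C$ into $O(L^{|S|-1})$ cells according to the integers $\lfloor\log_{5/4}r_i\rfloor$, $i\in S$. On each cell there are constants $\bar r_i$ with $\bar r_i\le r_i<\frac54\bar r_i$ for $i\in S$, and $\bar r_{i_0}=1$. With $X=\sum_{i\in S}e^{-s_i}\bar r_i\ge e^{-s_{i_0}}$, we have
$$K(t-s)=t_{i_0}+\log X+\log(1+x+y),$$
where
$$x=\frac1X\sum_{i\in S}e^{-s_i}(r_i-\bar r_i)\in[0,\tfrac14],\qquad y=\frac1X\sum_{j\notin S}e^{-s_j}r_j\in[0,ke^{-H}].$$

The coefficient of $x^my^l$ in $\log(1+x+y)$ has modulus at most $2^{m+l}$. Keeping the terms with $m\le L$ and $l\le1/\delta$ leaves an error
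$$O\big(2^{-L}+(2ke^{-H})^{1/\delta}\big)\le e^{-L/2},$$
which gives (2).

The retained polynomial has degree at most $L$ in the $|S|-1$ variables $r_i$, $i\in S\setminus\{i_0\}$, and bounded degree in the other variables. Such polynomials, together with $t_{i_0}$, span a space of dimension $O(L^{|S|-1})$ that does not depend on $s$. Since $|S|\le d$, summing over cells, sets $S$ and cubes gives total dimension $O(L^{2d-2})$.

### A.2 Proof of Lemma 2: Near term

If $s$ is near and $t\in C$, then $\omega(t)-\omega(t-s)\ge\omega(t_C)-2kH$. It therefore suffices to achieve error $e^{-\Lambda_C/2}$ on $C$, where
$$\Lambda_C=L+2kH-\omega(t_C)\in[H,\ L+2kH].$$

Let $C'$ be the cube with center $t_C$ and side $H'=(1+\delta)H$. Put $\chi=\mathbf 1_{C'}*\varphi$ and $F(t)=\chi(t)K(t-s)$. The function $\chi$ is entire, and $|\chi(t+\mathrm iy)|\le e^{|y|^2/2}\chi(t)$.

The kernel $K$ extends holomorphically to the tube $\{u+\mathrm iy:\omega(y)<\pi\}$. Indeed, the numbers $e^{u_j+\mathrm iy_j}$ lie in a sector of opening $\omega(y)$ containing the positive axis. Their sum lies in that sector and has modulus between $\cos(\omega(y)/2)e^{K(u)}$ and $e^{K(u)}$. In particular, $|K(u+\mathrm iy)|\le|u|_\infty+O(1)$ when $\omega(y)\le(1-\delta)\pi$.

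Given $\xi$, consider the two vectors with coordinates $y_j=-(1-\delta)\pi\mathbf 1\{\xi_j>0\}$ and $y_j=(1-\delta)\pi\mathbf 1\{\xi_j<0\}$, $j\le d$. One of them satisfies $\xi\cdot y=-(1-\delta)\pi\omega^*(\xi)$. Shifting the contour by $\mathrm iy$ gives
$$|\widehat F(\xi)|\le O(L^{d+1})\,e^{-(1-\delta)\pi\omega^*(\xi)}.$$

By Poisson summation,
$$\sum_{m\in\mathbb Z^d}F(t+H'm)=H'^{-d}\sum_{\xi\in(2\pi/H')\mathbb Z^d}\widehat F(\xi)e^{\mathrm i\xi\cdot t}.$$
We have $\sum_m\chi(t+H'm)=1$. For $t\in C$ and $m\ne0$, the point $t+H'm$ is at distance at least $\delta H|m|_\infty/2$ from $C'$. By Gaussian tails, the left side equals $K(t-s)+O(e^{-cL^2})$ on $C$, for some $c>0$.

On the right side, keep the frequencies with $2\pi\omega^*(\xi)\le\Lambda_C/(1-2\delta)$. Each discarded frequency satisfies $2\pi\omega^*(\xi)\ge H$ and
$$e^{-(1-\delta)\pi\omega^*(\xi)}\le e^{-\Lambda_C/2}\,e^{-\delta H/4}\,e^{-\delta\pi\omega^*(\xi)/2}.$$
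The discarded terms thus sum to at most $L^{O(1)}e^{-\delta H/4}e^{-\Lambda_C/2}$, and the required accuracy follows. The retained set is symmetric and independent of $s$. The retained sum therefore lies in a fixed real space whose dimension is at most the number of retained frequencies.

It remains to count the retained pairs $(C,\xi)$. The boxes $C\times(\xi+[0,2\pi/H')^d)$ are disjoint and have volume $(2\pi)^d(1+\delta)^{-d}$. They lie in the region
$$\omega+2\pi\omega^*\le(1+(4k+6)\delta)L.$$
By Lemma 1, their number is at most $(1+\delta)^d(1+(4k+6)\delta)^{2d}\kappa_kL^{2d}$. Adding the far term and choosing $\delta$ small proves Lemma 2. ∎

### A.3 From the kernel to the risk

Let $\epsilon=e^{-L}\le1/k$ and $\lambda_v=\max_iW_{iv}$, so that $\sum_v\lambda_v\le k$. Define
$$\tilde b_i=\max\{b_i,\epsilon\},\qquad \widetilde W_{iv}=\max\{W_{iv},\epsilon\lambda_v\},\qquad P=bW,\qquad \widetilde P=\tilde b\widetilde W.$$
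Then $\widetilde P\ge P$ and $\sum_v\widetilde P_v\le(1+k\epsilon)^2$.

Put $s_i=\log(\tilde b_k/\tilde b_i)$ and $t_i=\log(\widetilde W_{iv}/\widetilde W_{kv})$, so that $t\in D$. Give token $v$ the logit $f_s(t)+\log\widetilde W_{kv}$. Expanding $f_s$ in a basis of $\mathcal U$ writes this logit as $\Phi(b)\cdot\Psi(W_{\cdot v})$, in dimension $\dim\mathcal U+1$. By (1),
$$Q_v\propto\widetilde P_ve^{g_v},\qquad g_v=f_s(t)-K(t-s),$$
and (2) gives $|g_v|\le1$.

The products $\tilde b_i\widetilde W_{iv}$ are at most $\lambda_v$, and they lie within a factor $e^{\omega(t-s)}$ of one another. The one with the smallest $\widetilde W_{iv}$ is at most $\lambda_ve^{-\omega(t)}$. Hence
$$\widetilde P_v\le k\lambda_v\min\{1,\ e^{\omega(t-s)-\omega(t)}\},$$
and (2) yields $\widetilde P_vg_v^2\le k\epsilon\lambda_v$.

Using $P\le\widetilde P$, $\log x\le x-1$ and $e^g\le1+g+g^2$ for $|g|\le1$, we obtain
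$$\begin{aligned}\mathrm{KL}(P\|Q)&\le-\sum_vP_vg_v+\log\sum_v\widetilde P_ve^{g_v}\\&\le\sum_v(\widetilde P_v-P_v)(1+g_v)+\sum_v\widetilde P_vg_v^2\\&\le6k\epsilon+k^2\epsilon\le4k^2\epsilon.\end{aligned}$$
Also $Q_v\ge e^{-1}P_v/(4e)\ge P_v/30$. Applying Lemma 2 with $\eta/2$ absorbs the extra dimension. ∎

## B Proof of Theorem 3

We construct test functions that turn the kernel into a nearly exact identity matrix. The same test functions turn the logits of any accurate model into an invertible matrix, which bounds their rank from below.

### B.1 Inverting the kernel

**Lemma 3.** *For each $\zeta\in\mathbb R^d$ there is a continuous function $\sigma_\zeta$ with $(K*\sigma_\zeta)(t)=\varphi(t)e^{\mathrm i\zeta\cdot t}$. For every integer $m\ge1$ there is a constant $c_m$, depending only on $m$ and $k$, such that*
$$|\sigma_\zeta(s)|\le c_m(1+|\zeta|)^{c_m}\,e^{\pi\omega^*(\zeta)}\,e^{-m|s|_\infty}.$$

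*Proof.* Let $\mathcal D=(-1)^{d-1}(\partial_1+\dots+\partial_d)\partial_1\cdots\partial_d$. Direct differentiation gives
$$G(u):=\mathcal DK(u)=\frac{d!\;e^{u_1+\dots+u_d}}{(1+e^{u_1}+\dots+e^{u_d})^k}.$$
This is the density of $(\log(E_j/E_k))_{j\le d}$ for independent standard exponentials $E_j$. Therefore $\widehat G(\xi)=\prod_{j\le k}\Gamma(1-\mathrm i\xi_j)$, and $1/\widehat G$ is entire.

By Stirling's formula, $|1/\Gamma(x+\mathrm iy)|$ is at most a polynomial in $|y|$ times $e^{\pi|y|/2}$, uniformly for bounded $x$. So on $|\mathrm{Im}\,\xi|_\infty\le m$, the function $|1/\widehat G(\xi)|$ is at most a polynomial in $|\xi|$ times $e^{\pi\omega^*(\mathrm{Re}\,\xi)}$. Define
$$\rho(s)=(2\pi)^{-d}\int_{\mathbb R^d}e^{\mathrm i\xi\cdot s}\,\frac{\exp\big(-\frac12\sum_{j\le d}(\xi_j-\zeta_j)^2\big)}{\widehat G(\xi)}\,d\xi,\qquad \sigma_\zeta=\mathcal D\rho.$$

Choose $j\le d$ with $|s_j|=|s|_\infty$, and shift $\xi_j$ by $\mathrm im\,\mathrm{sign}(s_j)$. This produces the factor $e^{-m|s|_\infty}$. Since $\omega^*(\mathrm{Re}\,\xi)\le\omega^*(\zeta)+|\mathrm{Re}\,\xi-\zeta|_1$, the remaining Gaussian integral gives the stated bound for $\rho$ and its derivatives up to order $k$.

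The kernel $K$ grows linearly and has bounded derivatives, so integration by parts gives $K*\sigma_\zeta=G*\rho$. The Fourier transform of this function is $e^{-|\xi-\zeta|^2/2}$, as required. ∎

### B.2 Test functions

For $a\ge1$, put $D_a=\{u:a\,\omega(u)\le L\}$ and $w(u)=e^{-a\omega(u)/2}$.

**Lemma 4.** *For $a\ge1$ and $\eta>0$ there is $\delta>0$ such that the following holds for large $L$. There are bounded, almost everywhere continuous functions $\psi_\alpha,\theta_\alpha:\mathbb R^d\to\mathbb C$, $\alpha=1,\dots,N$, that vanish outside $D_a$, where $(a^{-d}\kappa_k-\eta)L^{2d}+3\le N=O(L^{2d})$. For all $\alpha,\beta$,*
$$\Big|\iint\psi_\alpha(s)K(t-s)\theta_\beta(t)\,ds\,dt-\mathbf 1\{\alpha=\beta\}\Big|\le\frac1{8N},\tag{3}$$
$$|\psi_\alpha(s)\theta_\beta(t)|\le e^{(1/2-\delta)L}\sqrt{w(s)w(t)}.\tag{4}$$

*Proof.* Fix $\delta\in(0,1/6)$ and put $H=\delta L/a$. Tile $\mathbb R^d$ by cubes $C'$ of side $(1+\delta)H$. Let $C\subset C'$ be the concentric cube of side $H$, with center $t_C$. The indices are the pairs $\alpha=(C,\zeta)$ with $\zeta\in(2\pi/H)\mathbb Z^d$ and
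$$a\,\omega(t_C)+2\pi\omega^*(\zeta)\le(1-4\delta)L.\tag{5}$$

There are $O(L^{2d})$ such pairs. The boxes $C'\times(\zeta+[0,2\pi/H)^d)$ have volume $(2\pi)^d(1+\delta)^d$ and cover the region $a\omega+2\pi\omega^*\le(1-6\delta)L$. Lemma 1 gives the lower bound on $N$ when $\delta$ is small.

For $\alpha=(C,\zeta)$, define
$$\Sigma_\alpha(s)=\int_{C'}e^{\mathrm i\zeta\cdot u}\sigma_\zeta(s-u)\,du.$$
By Lemma 3, $(K*\Sigma_\alpha)(t)=(\mathbf 1_{C'}*\varphi)(t)\,e^{\mathrm i\zeta\cdot t}$. Set
$$\psi_\alpha(s)=e^{a\omega(t_C)/4}\,\Sigma_\alpha(s)\,\mathbf 1\{|s-t_C|_\infty\le H\},$$
$$\theta_\alpha(t)=e^{-a\omega(t_C)/4}\,H^{-d}e^{-\mathrm i\zeta\cdot t}\,\mathbf 1_C(t).$$
On their supports, $a\omega(s)\le a\omega(t_C)+2\delta L$ and $a\omega(t)\le a\omega(t_C)+\delta L$. Both supports therefore lie in $D_a$.

To prove (3), note that $|s-u|_\infty\ge|s-t_C|_\infty/4$ whenever $u\in C'$ and $|s-t_C|_\infty>H$. Apply Lemma 3 with $m\ge8a/\delta$. Truncating $\Sigma_\alpha$ then changes $K*\Sigma_\alpha$ on $D_a$ by at most
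$$L^{O(1)}e^{L/2-mH/4}=O(e^{-L}).$$
Up to $O(e^{-cL^2})$, the function $\mathbf 1_{C'}*\varphi$ equals one on $C$ and zero on every other inner cube. The exponentials $e^{\mathrm i\zeta\cdot t}$ are orthonormal for $H^{-d}dt$ on $C$. Finally, the prefactors of $\psi_\alpha$ and $\theta_\beta$ multiply to one when the cubes agree, and to at most $e^{L/4}$ otherwise. The left side of (3) is thus $O(e^{-3L/4})$.

To prove (4), let $\beta$ have cube $\widetilde C$. By Lemma 3 and (5),
$$\begin{aligned}|\psi_\alpha(s)\theta_\beta(t)|&\le L^{O(1)}\exp\Big(\tfrac12(1-4\delta)L-\tfrac a4\omega(t_C)-\tfrac a4\omega(t_{\widetilde C})\Big)\\&\le L^{O(1)}e^{(1/2-5\delta/4)L}\sqrt{w(s)w(t)}.\end{aligned}$$
This gives (4) for large $L$. ∎

### B.3 From test functions to the risk

For $W$ with positive entries, put $t(v)_i=\log(W_{iv}/W_{kv})$, $\lambda_v=\max_iW_{iv}$ and $K_{uv}=K(t(u)+t(v))$.

**Lemma 5.** *In the setting of Lemma 4, let $q,q'$ be nonnegative weights on the tokens that vanish unless $t(v)\in D_a$. Suppose that each has total mass at most $L^{6d}$, that*
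$$\max\{q_v,q'_v\}\,e^{-(a-1)\omega(t(v))/2}\le L^{6d}\lambda_v\quad\text{for all }v,\tag{6}$$
*and that for all $\alpha,\beta$,*
$$\Big|\sum_{u,v}q_uq'_v\,\psi_\alpha(-t(u))\,K_{uv}\,\theta_\beta(t(v))-\mathbf 1\{\alpha=\beta\}\Big|\le\frac1{4N}.\tag{7}$$
*Then $W$ is $(p,L)$-hard for all $p\le N-3$.*

*Proof.* The first two tokens have law $P(u,v)=\frac1k\sum_iW_{iu}W_{iv}$. Keep the term in which $W_{iu}$ is largest, or the one in which $W_{iv}$ is largest, and take the geometric mean of the two bounds. With $w_v=w(t(v))$, condition (6) gives
$$P(u,v)\ge\frac{\lambda_u\lambda_v}{k}\,e^{-(\omega(t(u))+\omega(t(v)))/2}\ge\frac{q_uq'_vw_uw_v}{kL^{12d}}.\tag{8}$$

Suppose a model $Q$ of size $p$ has error at most $2Te^{-L}$ at the second token. Put $g_{uv}=\log(Q(v|u)/P(v|u))$ and $h(x)=e^x-1-x$. This error equals $\sum_{u,v}P(u,v)h(g_{uv})$.

Since $h(x)\ge\frac13\min\{x^2,|x|\}$, we have $|x|\le\tau+3h(x)/\tau$ for every $\tau\in(0,1]$. Use $\tau=e^{-L/2}/\sqrt{w_uw_v}$, which is at most one when $t(u),t(v)\in D_a$. By (4) and (8),
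$$\begin{aligned}\sum_{u,v}q_uq'_v\big|\psi_\alpha(-t(u))\,g_{uv}\,\theta_\beta(t(v))\big|&\le e^{-\delta L}\sum_{u,v}q_uq'_v\big(1+3e^Lw_uw_vh(g_{uv})\big)\\&\le e^{-\delta L}L^{12d}(1+6kT)\le\frac1{4N}.\end{aligned}$$

Hence, if $K_{uv}$ is replaced by $K_{uv}+g_{uv}$, the sums in (7) form an $N\times N$ matrix within $1/(2N)$ of the identity in every entry. That matrix is invertible, so $(K_{uv}+g_{uv})$ has rank at least $N$.

On the other hand, the belief after token $u$ corresponds to $s=-t(u)$. By (1), $K_{uv}+g_{uv}$ equals the model's logit plus a function of $u$ plus a function of $v$. Its rank is at most $p+2$, so $p\ge N-2$. ∎

### B.4 The two families

**Part (1).** Take $a=1$. We use Richter's (1957) theorem: given a finite measure and $r$ real integrable functions, some nonnegative measure with at most $r$ atoms gives these functions the same integrals.

Apply it first to $ds$ and then to $dt$ on $D_1$, each time preserving the total mass $kL^d$ and the $N^2$ complex integrals in (3). This gives two atomic measures with $V_0\le4N^2+2$ atoms in total.

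For each $s$-atom, create a token $u$ with $t(u)=-s$, with $q_u$ equal to its mass and $q'_u=0$. For each $t$-atom, create a token $v$ with $t(v)=t$, with $q'_v$ equal to its mass and $q_v=0$. Give all these tokens the emissions
$$W_{iv}=\frac1{2V_0}\exp\big(t(v)_i-\max_jt(v)_j\big).$$
One further token, with both weights zero, takes the remaining mass of each row.

Then (7) follows from (3). Condition (6) holds because $2V_0kL^d=O(L^{5d})$. Lemma 5 applies, and $V=O(L^{4d})$.

**Part (2).** Take $a=1+2d\gamma$. Write $W_{iv}=X_{iv}/\sum_{v'}X_{iv'}$ with independent $\mathrm{Gamma}(\gamma)$ variables $X_{iv}$. The vector $(\log(X_{iv}/X_{kv}))_{i\le d}$ is independent of $\sum_iX_{iv}$ and has density
$$\varrho(t)=\frac{\Gamma(k\gamma)}{\Gamma(\gamma)^k}\prod_{i\le k}e^{\gamma(t_i-K(t))}\ge c\,e^{-d\gamma\omega(t)},$$
where $c>0$ depends only on $k$ and $\gamma$.

Let $\nu_v=\frac1k\sum_iW_{iv}\le\lambda_v$. Each row sum of $X$ is $(1+o(1))\gamma V$. By the law of large numbers, the measure with mass $\nu_v$ at $t(v)$ almost surely converges weakly to $\varrho(t)\,dt$ as $V\to\infty$. Set
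$$q_v=q'_v=\frac{\nu_v\,\mathbf 1\{t(v)\in D_a\}}{\varrho(t(v))}.$$
Condition (6) holds because $(a-1)/2=d\gamma$.

For fixed $L$, all the relevant integrands are bounded and almost everywhere continuous. The total mass therefore converges to $\mathrm{vol}(D_a)\le kL^d$, and the sums in (7) converge to the integrals in (3). Lemma 5 applies with probability tending to one. ∎

## C Proof of Theorem 4

### C.1 Lower bound

Fix $r'>r$ and apply Theorem 3(1) with $L=r'\log n$ and small $\eta$. For large $n$, the resulting $W$ has at most $V_n$ labels and is $(p_n,L)$-hard. Let $\mu$ be the law of the belief $b_2$ under $\mathcal M_W$. Every representation and head then has risk at least $n^{-r'}$.

Next, take two labels, and let all rows of $W$ equal $\mathrm{Bernoulli}(\frac12\pm\frac1{8\sqrt n})$ with a common unknown sign. The two laws of the sample are within total variation $1/2$. Le Cam's two-point argument and Pinsker's inequality give $R_n(p)\ge c/n$ for every $p$. Letting $r'\downarrow r$ proves the lower bound.

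### C.2 Upper bound

Fix $0<r'<\min\{r,1\}$ and apply Theorem 2 with $L=r'\log n$ and small $\eta$. The resulting size is at most $p_n$ for large $n$.

For a task with $V$ labels, put $M=(n+1)V$. Let $\mathcal W$ be the set of $k\times V$ stochastic matrices whose entries are positive multiples of $1/M$, so that $|\mathcal W|\le M^{kV}$. The learner maximizes the likelihood over the heads $B(W')$, $W'\in\mathcal W$. By Theorem 2, each of these heads gives every label probability at least $1/(30M)$.

*Approximation.* In each row, start from the integers $\lfloor nVW_{iv}\rfloor+1$ and increase them until they sum to $M$. This gives $W'\in\mathcal W$ with $W'\ge\frac n{n+1}W$. Write $P=bW$ and $P'=bW'$, and let $Q'$ be the prediction of $B(W')$. Then $P'=\frac n{n+1}P+\frac1{n+1}P''$ for a probability vector $P''$, and $\log(P'/Q')\ge-\log M$. Therefore
$$\begin{aligned}\mathrm{KL}(P\|Q')&\le\frac1n+\sum_vP_v\log\frac{P'_v}{Q'_v}\\&\le\frac{1+\log M}n+2\,\mathrm{KL}(P'\|Q')\\&\le\frac{1+\log M}n+8k^2n^{-r'}=:\varepsilon_n.\end{aligned}$$

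*Estimation.* We follow the likelihood argument of Barron and Cover (1991). For a candidate $Q$, let $\rho(Q)=\mathbb E_b\sum_v\sqrt{P_vQ_v}$, and let $\Lambda(Q)$ be its likelihood ratio against the truth on the sample. Since $\mathbb E\sqrt{\Lambda(Q)}=\rho(Q)^n$, the maximizer $\widehat Q$ satisfies
$$\mathbb E\big[\Lambda(\widehat Q)^{1/2}\rho(\widehat Q)^{-n}\big]\le|\mathcal W|.$$
Also $\mathbb E\log\Lambda(\widehat Q)\ge\mathbb E\log\Lambda(Q')\ge-n\varepsilon_n$. Jensen's inequality now gives
$$\mathbb E\big[2(1-\rho(\widehat Q))\big]\le-2\,\mathbb E\log\rho(\widehat Q)\le\varepsilon_n+\frac{2kV\log M}n.$$

Finally, we use the inequality (Birgé and Massart, 1998)
$$\mathrm{KL}(P\|Q)\le\Big(2+\log\max_v\frac{P_v}{Q_v}\Big)\sum_v\big(\sqrt{P_v}-\sqrt{Q_v}\big)^2.$$
The risk is thus at most $(2+\log(30M))(\varepsilon_n+2kV\log M/n)=n^{-r'+o(1)}$, uniformly over tasks. Letting $r'\uparrow\min\{r,1\}$ completes the proof. ∎

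## D Proof of Theorem 5

In this appendix all implied constants are absolute. Let $\delta=c(\epsilon/k)^2$ for a small constant $c$, and put $\ell=\log(k/\delta)\ge2$. Define
$$\nu_v=\frac1k\sum_iW_{iv},\qquad o_i(v)=\frac{W_{iv}}{\nu_v}+\delta,\qquad M=\sum_ib_io_i(v)\in[\delta,2k].$$
With $P=bW$, we have $\nu_vM=P_v+\delta\nu_v$.

Let $\tilde o_i$ be $o_i$ rounded down to a power of two. The *token features* are the functions $o_i$ and the indicators of the $O(\ell)$ possible values of each $\tilde o_i$. There are $O(k\ell)$ of them. For each context we construct a polynomial $f$ of degree $O(\ell^3)$ in these features, and we use the logits $\log\nu_v+f(v)$. Counting monomials gives size $\exp(O(\ell^4))$, as claimed.

**Finding the scale of $M$.** We use exponential clocks, as in Cohen (1997). Let $E_{ir}$, for $i\le k$ and $r\le\lceil3\ell\rceil$, be independent standard exponentials. Put
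$$\widehat M=\min_r\max_i\frac{b_i\tilde o_i}{E_{ir}}.$$
For a fixed context and token, $(\sum_ib_i\tilde o_i)/\widehat M$ is a maximum of $\lceil3\ell\rceil$ independent standard exponentials. It lies in $[1,2\ell]$ with probability at least $1-2\delta$. On this event, $j^*=\lfloor\log_2\widehat M\rfloor$ satisfies
$$2^{j^*}\le M\le8\ell\,2^{j^*}.\tag{9}$$
In particular, $j^*$ belongs to $\mathcal J=\{j\in\mathbb Z:\delta/(8\ell)\le2^j\le2k\}$, a set of size $O(\ell)$.

The indicator of $\widehat M\ge2^j$ is a product of $\lceil3\ell\rceil$ ORs of $k$ bits. Given the context and the clocks, each bit is linear in the token features.

We use the following result of Tarui (1993) and Aspnes et al. (1994). For $\tau\in(0,1/2)$, there is a random polynomial with integer coefficients and degree $O(\log k\,\log(1/\tau))$ that equals OR at each fixed point of $\{0,1\}^k$ with probability at least $1-\tau$.

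Substitute it, with $\tau=e^{-2\ell}$, for each of the $O(\ell^2)$ ORs, and take differences of consecutive indicators. This gives integer-valued polynomials $w_j$, $j\in\mathcal J$, of degree $O(\ell^3)$. Call a context and token pair *good* if (9) holds and $w_j=\mathbf 1\{j=j^*\}$ for all $j\in\mathcal J$. Each pair is good with probability $1-O(\delta)$. We may therefore fix the randomness so that bad pairs have probability $O(\delta)$ under the HMM, averaged over positions.

**Approximating the logarithm from below.** For $j\in\mathcal J$, put $y=1-M/(8\ell2^j)$ and $\Lambda=16\ell k/\delta$. Then $y<1$ and $1/(1-y)\le\Lambda$. For even $J$,
$$-\log(1-y)-\sum_{m=1}^{J-1}\frac{y^m}m=\int_0^y\frac{u^{J-1}}{1-u}\,du\in[0,\Lambda y^J].$$
Hence the polynomial
$$q_j=\log(8\ell2^j)-\sum_{m=1}^{J-1}\frac{y^m}m-\Lambda y^J$$
always satisfies $0\le\log M-q_j\le\Lambda y^J$. On a good pair with $j=j^*$, we have $0\le y\le1-1/(8\ell)$. A choice $J=O(\ell^2)$ then makes this error at most $\delta$.

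**Combining the scales.** Define
$$f=\sum_jw_j^2q_j-\Lambda'\Big(\sum_jw_j^2-1\Big)^2.$$
The $w_j$ take integer values. So either exactly one $w_j^2$ equals one and the others vanish, in which case $f=q_j$, or the penalty is at least $\Lambda'$. There are finitely many pairs, so a large $\Lambda'$ ensures $f\le\log M$ everywhere. On good pairs, $f\ge\log M-\delta$.

The softmax normalizer is therefore at most $1+\delta$, and the resulting law satisfies $Q_v\ge e^{-2\delta}P_v$ on good pairs. The average total variation error is $O(\delta)$.

For $\widetilde Q=(1-\delta)Q+\delta\nu$, the quantity $\log(P_v/\widetilde Q_v)$ is at most $4\delta$ on good pairs and at most $\ell$ everywhere. The excess cross-entropy is thus $O(\delta\ell)=O(\sqrt{k\delta})$. Both errors are at most $\epsilon$ when $c$ is small. ∎
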